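# Competing with the Known-Model Oracle in Sequential Bandit Transfer at Near-Optimal Learning Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays $J$ bandit tasks with $K$ arms, for $n$ steps each. The tasks are unlabeled and are drawn from an unknown distribution over an unknown set $\Theta$ of $m$ models. Let $V_n(\Theta)$ be the minimax regret, in one task, of an oracle that knows $\Theta$. We give a polynomial-time algorithm with cumulative regret
$$\tilde O\Big(J\,V_n(\Theta)+J\min\{\sqrt n,1/\Delta\}+\sqrt{mKnJ}\Big),$$
where $\Delta$ is any known lower bound on the arm gaps, and $\Delta=0$ is allowed. No rank or separation condition is needed, and $n$ may be much smaller than $K$ and $m$. The first term is necessary for every $\Theta$ under its least favorable task distribution, and the last is necessary in the worst case. The middle term is the cost of one two-armed bandit per task, and it is dominated by the last whenever $J\le mK$.

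## 1 Introduction

An agent that meets the same few problems repeatedly should learn to recognize them cheaply. Azar, Lazaric and Brunskill (2013) formalized this as *sequential transfer*: each episode is a multi-armed bandit drawn from a finite set, and the learner knows neither the set nor the identity of the current task. Their algorithm *tUCB* estimates the models by a tensor method. It approaches the performance of *mUCB*, an optimistic algorithm that is given the models. It requires linearly independent mean vectors and three pulls of every arm in every episode, and its estimation guarantee starts after order $m^5K^6$ episodes, times spectral factors.

That work leaves two questions open. First, *mUCB* may be the wrong target, because it never pulls a poor arm in order to recognize the task. Second, it is unclear how much regret should be spent on identifying the models. Together these ask what sequential transfer really costs. Two easier problems suggest an answer:

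- If the models are known and the identities are hidden, an episode costs $V_n(\Theta)$. This value accounts for every possible use of informative arms.
- If the identities are revealed and the models are unknown, there are $m$ separate bandits, with total minimax regret of order $\sqrt{mKnJ}$.

We prove that **knowing neither costs at most the sum of the two**, up to logarithmic factors and the regret of one two-armed bandit per episode. To our knowledge, earlier guarantees either use a benchmark that ignores informative arms (Azar et al., 2013; Azizi et al., 2022), assume labeled access to separated models (Mutti et al., 2025), or need a number of episodes exponential in $\min\{m,n\}$ (Kwon et al., 2022). Sec. F gives details.

We first show that the oracle yields a cheap solution to a family of covering programs (Sec. 3). Our algorithm, *tCover*, solves these programs online without estimating the models (Sec. 4.1). We bound the size and cost of the structure it grows (Sec. 4.2), deduce its regret (Secs. 4.3 and 4.4), and give lower bounds (Sec. 5).

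## 2 Preliminaries

There are $K\ge2$ arms and a set $\Theta$ of at most $m$ models. In model $\theta$, arm $i$ gives i.i.d. 1-sub-Gaussian rewards with mean $\mu_i(\theta)\in[0,1]$. We write $\mu_*(\theta)=\max_i\mu_i(\theta)$ and $\Delta_i(\theta)=\mu_*(\theta)-\mu_i(\theta)$, and we drop $\theta$ when it is clear.

The tasks $\theta^1,\dots,\theta^J$ are i.i.d. from a distribution $\rho$ on $\Theta$. If arm $i$ is pulled $T^j_i$ times in the $n$ steps of episode $j$, the cumulative regret is
$$\mathcal R_J=\sum_{j=1}^J\sum_{i=1}^K T_i^j\,\Delta_i(\theta^j).$$
The learner knows $m,K,n,J$ and a number $\Delta\in[0,1]$ such that every nonzero gap is at least $\Delta$. Taking $\Delta=0$ assumes nothing. Put $\tau=\min\{\sqrt n,1/\Delta\}$.

The benchmark is
$$V=V_n(\Theta)=\inf_\pi\max_{\theta\in\Theta}\ \mathbb E_{\pi,\theta}\sum_iT_i\,\Delta_i(\theta).$$
Here $\pi$ ranges over all randomized $n$-step policies, which may depend on $\Theta$, and the rewards are $\mathcal N(\mu_i(\theta),1)$. Our upper bounds hold for all sub-Gaussian rewards with these means.

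Set $L=\lceil C_0\log(mKnJ)\rceil$ for a large absolute constant $C_0$. The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$, and $\tilde O$ hides powers of $L$.

## 3 Multi-armed Bandit with Known Models

Given a level $x$ and a resolution $g$, define the *charge* of pulling an arm with mean $t$ as
$$c(t)=g+(x-t)_+ .$$
The following theorem is the only property of the oracle that we use. Its proof is in Sec. B.

**Theorem 1.** *Let $b\ge\max\{V,1\}$, $x\in[0,2]$ and $\max\{1/b,\,24b/n\}\le g\le1$. For every $r\in[0,1]^K$ there is $w\in\mathbb R_+^K$ with $\sum_iw_ic(r_i)\le27b$ such that every $\theta\in\Theta$ with $\mu_*(\theta)\ge x+3g$ satisfies*
$$\sum_iw_i\big(\mu_i(\theta)-r_i\big)^2\ge\frac14\qquad\text{or}\qquad\sum_{i:\ \mu_i(\theta)\ge x+2g}w_i\,g^2\ge1 .$$

Thus one cheap allocation handles all models that have an arm well above $x$. It either distinguishes such a model from the reference vector $r$, or finds one of its good arms. The reference need not be a model.

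**Remark (comparison to *mUCB*).** In model $k\le m$, let arm $k$ have mean $3/4$ and the other arms among the first $m$ have mean $1/2$. Add $\lceil\log_2m\rceil$ arms whose means, in $\{0,1/4\}$, encode $k$. Reading this code gives $V\lesssim\log^2(mn)$. A policy that pulls only potentially optimal arms, as *mUCB* does, faces the standard $m$-armed lower-bound instance and pays $\Omega(\min\{m,n\})$ per episode.

## 4 Online Transfer by Covering

### 4.1 The transfer-Cover Bandit Algorithm

Within an episode, *tCover* performs a bisection on $\mu_*$. Each bisection step uses a tree of threshold tests, and these trees grow across episodes.

The algorithm works in *runs*. A run has a budget $b$, initially $b_0$, and uses
$$g_{\min}=\max\{1/b,\ L^{15}b/n\},\qquad \eta=L^{-3}.$$

**Comparisons.** The routine $\mathrm{Cmp}(i,t,\varepsilon)$ pulls arm $i$ repeatedly. Let $\hat\mu_s$ be the average of its first $s$ samples and let $\beta_s=\sqrt{L/s}$. The routine stops when $|\hat\mu_s-t|>\beta_s$ or $\beta_s\le\varepsilon$. It answers "above" if $\hat\mu_s>t$ and "below" otherwise.

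**Stages.** The learner carries one arm, the *champion*, through the episode. A *stage* $(y,G)$ represents the belief that the champion has mean at least $y$ and that $\mu_*\le y+G$. It is *terminal* if $G\le2Lg_{\min}$. A nonterminal stage is created together with:

- a resolution $g=G/L$ and a level $x$ uniform on $[y+G/3,\,y+G/2]$, which define $c(\cdot)$ and the precision $u(t)=\frac1{50}\sqrt{c(t)/b}$;
- a root node;
- a new stage $(y,2G/3)$, its *default successor*.

Every node holds an ordered list of tests, initially empty.

**Channels and tests.** A node has two sources of random tests, called *channels*, for each arm $i$. Both start closed. Their parameters are below, where the reference $r_i$ is computed in Fig. 2.

| channel $e$ | interval $I_e$ | price $c_e$ | finest scale $u_e$ | coarsest scale $\bar u_e$ |
|---|---|---|---|---|
| direct | $(-\infty,x]$ | $g$ | $g$ | $g$ |
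| informative | $[r_i-u(r_i),\,r_i+u(r_i)]$ | $c(r_i)$ | $u(r_i)$ | $1$ |

A *draw* from $e$ samples independent uniform $\xi,\zeta\in(0,1)$ and sets $\varepsilon=\max\{u_e,\sqrt{K\xi}\}$. The draw is void if $\varepsilon>\bar u_e$. Otherwise it is a test with margin $h=\varepsilon\zeta^{1/L}$.

The test *fires upward* if $\mathrm{Cmp}(i,\sup I_e+h,\eta h)$ answers "above". Failing that, an informative test *fires downward* if $\mathrm{Cmp}(i,\inf I_e-h,\eta h)$ answers "below".

Let $N_e$ count the draws made from $e$ for the list, including void ones. *Opening* $e$ makes $B_e=\lceil b/c_e\rceil$ draws, and *doubling* $e$ makes $N_e$ further draws. The channel is *full* if $N_e>LK/u_e^2$.

New tests are always appended at the end of the list. An appended direct test has one exit, leading to a new stage $(x,2G/3)$. An appended informative test has two exits, one per direction, leading to two new nodes of the same stage.

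Finally, a *check* of arm $i$ runs $\mathrm{Cmp}(i,x+7g/2,g/2)$ with probability $g^2/K$ and otherwise does nothing. It *succeeds* if it obtains the answer "above".

> **Figure 1: One episode of *tCover*.**
>
> 1. *Warm-up.* Set $y=0$, $G=1$, and let arm 1 be the champion. While $G>\max\{K/b,Lg_{\min}\}$:
>    - run $\mathrm{Cmp}(i,y+G/2,G/6)$ for all $i$;
>    - if some arm is "above", make it the champion and add $G/3$ to $y$;
>    - replace $G$ by $2G/3$.
>
>    Enter the *initial stage* $(G\lfloor y/G\rfloor,\,2G)$. The initial stages are created once, at the start of the run.
> 2. *Walk.* In a nonterminal stage, start at the root. Run the tests of the current node in order until one fires.
>    - If an informative test fires, move to the node behind that exit and continue.
>    - If a direct test fires, make its arm the champion and enter the stage behind its exit.
>    - If none fires, hold a session at the node (Fig. 2) and enter the default successor.
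> 3. In a terminal stage, pull the champion for the remaining steps.
> 4. Update the nodes that held a session. If one of them now has $W:=\sum_eN_ec_e/K>L^4b$, erase everything and start a new run with budget $2b$.
>
> If the $n$ pulls run out before step 3, no update is made.

> **Figure 2: A session at a node.**
>
> 1. *Calibration* (first $KL$ sessions only). Take the next arm in cyclic order. Pull it until $\beta_s\le u(\tilde\mu_s)$, where $\tilde\mu_s$ is the empirical mean clipped to $[0,1]$. Store $\tilde\mu_s$.
> 2. *Audit.* For each open direct channel $e$, make $N_e$ checks of its arm. Any success raises an *alarm*.
> 3. *Scouting.* For each open direct channel $e$, make $B_e$ more checks. Mark $e$ if one succeeds.
> 4. *Probing* (only after an alarm). For each open channel $e$, make $B_e$ fresh draws and run them, without adding them to the list. Mark $e$ if one fires.
>
> *Update, at the end of the episode.* Double each marked channel that is not full. After the first session, open the direct channels. After session $KL$, let $r_i$ be a median of the $L$ values stored for arm $i$, and open the informative channels.

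Scouting slowly raises the counts of the best arms of models that the node mishandles. The audit uses those counts to detect such models. Probing then finds tests that would have diverted them, before the direct tests become too expensive.

### 4.2 Size and Cost of the Learned Structure

We analyze an *ideal process* with two simplifications. Every comparison and calibration satisfies $|\hat\mu_s-\mu_i|\le\beta_s$ for all $s$, and the walk is always completed, even if it needs more than $n$ pulls. Secs. C and D couple this process to the real one.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C(mKnJ)^Ce^{-L/C}$ for an absolute constant $C$. The next four lemmas are proved in Sec. C.

**Lemma 1 (depth).** *W.o.p., no node at depth $L$ in its stage is ever visited.*

**Lemma 2 (charge).** *W.o.p., every visit to a node, including its session if there is one, has total charge $\lesssim L^{12}b$.*

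**Lemma 3 (budget).** *W.o.p., no run with $b\ge V$ is restarted.*

A *mistake* is a session held while the current task has $\mu_*>x+4g$. Let $G^j$ be the width $G$ of the stage in which episode $j$ makes its first mistake, with $G^j=0$ if it makes none.

**Lemma 4 (mistakes).** *There is an event $\mathcal E$ of overwhelming probability such that $\mathbb E\big[\mathbf 1_{\mathcal E}\sum_jnG^j\big]\lesssim L^4mKn/b_0$.*

### 4.3 Regret Analysis of One Episode

**Theorem 2.** *Let $b_0\ge\min\{\sqrt n,3L/\Delta\}$. W.o.p., every episode $j$ of the ideal process reaches a terminal stage in fewer than $n$ pulls and has regret at most $O(L^{16}b)+nG^j$, where $b$ is the current budget.*

### 4.4 Regret Analysis of *tCover*

Summing over episodes gives the main result, which concerns the real process.

**Theorem 3.** *For every $\Theta$ with $|\Theta|\le m$, every $\rho$ and every $b_0\ge\min\{\sqrt n,3L/\Delta\}$, tCover satisfies*
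$$\mathbb E[\mathcal R_J]\ \lesssim\ L^{16}J\big(V_n(\Theta)+b_0\big)+L^4\,\frac{mKn}{b_0}.$$
*In particular, with $b_0=\sqrt{mKn/J}+\min\{\sqrt n,3L/\Delta\}$,*
$$\mathbb E[\mathcal R_J]\ \lesssim\ L^{17}\Big(J\,V_n(\Theta)+J\tau+\sqrt{mKnJ}\Big).$$
*The algorithm uses $\mathrm{poly}(K,n,J,L)$ arithmetic operations.*

**Remark (number of tasks).** The average regret per episode is $\tilde O(V+\tau)$ once $J\ge mKn/(V+\tau)^2$. With $\Delta=0$ this takes at most $mK$ tasks, whatever the horizon, the smallest task probability or the distances between the models.

**Remark (identification and transfer).** The first bound quantifies the trade-off raised by Azar et al. (2013). Spending an extra $\tilde O(b_0)$ in each episode limits the total loss on unrecognized tasks to $\tilde O(mKn/b_0)$. No separate identification phase is used. By Thm. 4, adding one cannot improve the worst-case learning cost beyond logarithmic factors.

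**Remark (negative transfer).** Since $V=\tilde O(\sqrt{Kn})$, the bound for $J\ge m$ is at most $\tilde O(J\sqrt{Kn})$, the worst-case regret without transfer. This guarantee is cumulative. Unlike *tUCB*, *tCover* may do worse than *UCB* in individual episodes.

## 5 Lower Bounds

**Theorem 4.** *Let the rewards be Gaussian with unit variance.*

*(a) For every $\Theta$ there is a $\rho$ under which every algorithm, even one that knows $\Theta$ and $\rho$, has $\mathbb E[\mathcal R_J]\ge JV_n(\Theta)$.*

*(b) Let $2\le m\le J$, $K\ge2\log_2m+2$ and $mK\le nJ$. There is a $\Delta>0$ such that, for every algorithm, some instance with at most $m$ models and nonzero gaps at least $\Delta$ satisfies*
$$\mathbb E[\mathcal R_J]\ge\frac{\sqrt{mKnJ}}{200}\qquad\text{and}\qquad J\big(V_n(\Theta)+\tau\big)\lesssim L^2\Big(J+\frac{\sqrt{mKnJ}}K\Big).$$

By (b), the learning cost cannot be absorbed into the other two terms of Thm. 3.

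## 6 Conclusions and Open Questions

A learner that sees only short, unlabeled episodes can exploit any finite set of models nearly as well as the minimax oracle for that set. Its learning cost is, up to logarithmic factors, the same as if the tasks were labeled. The exponent of $L$ is large and has not been optimized, so the result is theoretical. Two questions remain.

*The two-armed term.* The term $J\tau$ arises because *tCover* verifies each champion by sampling it, while the oracle may trust informative arms alone. It matters only when $\tau$ exceeds both $V$ and $\sqrt{mKn/J}$. We do not know whether it can be removed.

*Stronger benchmarks.* For a favorable $\rho$, the Bayes-optimal regret can be smaller than $V$. It is open whether one can compete with it at the same learning cost, and whether Thm. 3 extends to an adversarial order of tasks.

## A Table of Notation

| Symbol | Meaning |
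|---|---|
| $V,\ \tau$ | oracle regret; two-armed cost |
| $b,\ g_{\min}$ | budget and smallest resolution of a run |
| $y,\ G,\ x,\ g$ | lower end, width, level and resolution of a stage |
| $c(\cdot),\ u(\cdot)$ | charge and precision in a stage |
| $I_e,\ c_e,\ u_e,\ \bar u_e$ | interval, price and extreme scales of a channel |
| $B_e,\ N_e$ | initial and current number of draws |
| $W$ | nominal cost $\sum_eN_ec_e/K$ of a node |
| $d_e,\ p_e$ | distance of the arm's mean from $I_e$; probability of a sure draw (Sec. C) |

## B Proofs of Section 3

We use the divergence decomposition (Lattimore and Szepesvári, 2020, Ch. 15). Consider unit-variance Gaussian bandits with means $r$ and $\mu$, a policy, and a bounded stopping time. The stopped histories satisfy $\mathrm{KL}(\mathbb P_r\|\mathbb P_\mu)=\frac12\sum_i\mathbb E_r[T_i](r_i-\mu_i)^2$, where $T_i$ counts the pulls of $i$ up to stopping.

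*Proof of Thm. 1.* Take a policy with regret at most $2b$ on every model. Run it on the Gaussian bandit with means $r$, and stop as soon as $\sum_iT_ic(r_i)\ge24b$. Since $g\le c(r_i)\le3$, this happens within $n$ steps, and the sum is then at most $27b$. Set $w_i=\mathbb E_r[T_i]$.

Fix $\theta$ with $\mu_*\ge x+3g$. Let $\delta_i=|\mu_i-r_i|$ and $H=\{i:\mu_i\ge x+2g\}$, and suppose that $\sum_iw_i\delta_i^2<1/4$. By Pinsker's inequality, the stopped laws under $r$ and $\theta$ are within $1/4$ in total variation. By Markov's inequality, the event $E=\{\sum_iT_i\Delta_i(\theta)\le8b\}$ has probability at least $3/4$ under $\theta$. Hence $\mathbb P_r(E)\ge1/2$.

The function $c$ is 1-Lipschitz, and $\delta_i\le\frac1{2b}+\frac b2\delta_i^2\le\frac12c(r_i)+\frac b2\delta_i^2$. Therefore
$$c(r_i)\le2c(\mu_i)+b\delta_i^2 .$$
Moreover, $c(\mu_i)=g$ for $i\in H$, and $c(\mu_i)\le\Delta_i(\theta)$ for $i\notin H$. So on $E$,
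$$24b\le16b+2g\sum_{i\in H}T_i+b\sum_iT_i\delta_i^2 .$$
Taking expectations under $r$ gives $4b\le2g\sum_{i\in H}w_i+b/4$. Thus $g\sum_{i\in H}w_i\ge b\ge1/g$. ∎

## C Proofs of Section 4.2

**The ideal process.** Give each comparison and calibration its own reward stream. Condition its first $n$ rewards on $|\hat\mu_s-\mu_i|\le\beta_s$ for all $s\le n$, and set later rewards equal to $\mu_i$. The inequality then holds for all $s$. The conditioning event fails with probability at most $2ne^{-L/2}$. Tasks remain i.i.d., and given the task the streams are independent, with laws depending only on the task and the arm.

In this process $\mathrm{Cmp}(i,t,\varepsilon)$ is correct whenever $|\mu_i-t|>\varepsilon$. It has stopped once $\beta_s<|\mu_i-t|/2$. Using $c(\mu_i)\le c(t)+|\mu_i-t|$, we obtain
$$\text{pulls}\lesssim\frac L{\max\{\varepsilon,|\mu_i-t|\}^2},\qquad\text{charge}\lesssim L\Big(\frac{c(t)}{\varepsilon^2}+\frac1\varepsilon\Big).\tag{1}$$

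**Elementary facts.** The warm-up maintains $y\le\mu_{\rm champion}\le\mu_*\le y+G$, and its final width is deterministic. So a given task can enter at most two initial stages, and both satisfy the same inequalities. A direct test fires only if $\mu_i>x$, so $y\le\mu_{\rm champion}$ holds throughout the walk.

In every nonterminal stage that is entered,
$$x\le2,\qquad g_{\min}\le g\le2/L,\qquad G\le2K/b,\qquad1\le b\le n .$$
It follows that $u(\cdot)$ is $\frac1{100}$-Lipschitz and that every channel satisfies
$$u_e\le c_e\le3,\qquad c_e/u_e^2\le2500b,\qquad1/u_e\le50b,\qquad b\le B_ec_e\le4b.\tag{2}$$

For large $C_0$ there are at most $L$ runs, a walk meets at most $L$ stages, and a channel is doubled at most $L$ times. There are at most $JL$ sessions, and $N_e\lesssim LKn^2$. The total number of nodes, draws and checks is therefore polynomial in $K,n,J,L$. This proves the running-time claim of Thm. 3 and justifies the union bounds below.

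For a channel $e$ on arm $i$, let $d_e(\theta)$ be the distance from $\mu_i(\theta)$ to $I_e$. A nonvoid draw is *sure* for $\theta$ if $d_e>(1+\eta)h$, and *possible* for $\theta$ if $d_e\ge(1-\eta)h$. A sure test fires. A test fires only if it is possible, and only toward the side of $I_e$ on which $\mu_i$ lies. Let $p_e(\theta)$ be the probability that a draw is sure.

**Lemma 5.** *Let $X_1,X_2,\ldots\in[0,M]$ be adapted, with conditional means $\bar X_k$. With probability at least $1-2e^{-L}$, all partial sums satisfy*
$$\sum X_k\le2\sum\bar X_k+ML\qquad\text{and}\qquad\sum\bar X_k\le2\sum X_k+2ML.$$

**Lemma 6.** *Fix a channel and a model, and let $\kappa=\exp(3/L^2)$.*

*(a) A draw is possible with probability at most $\kappa p_e$.*

*(b) If $d_e\ge2u_e$, then $Kp_e\ge\min\{d_e/2,\bar u_e\}^2\ge u_e^2$.*

*(c) There is a function $X$ of the draw that bounds its charge whenever $h\ge\varepsilon/2$, with $X\lesssim L^7b$ and $\mathbb E X\lesssim L^8(c_e/K+bp_e)$.*

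**Lemma 7.** *W.o.p., the following hold at every node.*

*(a) For every $\theta$, if an initial segment of the draws made for the list contains no draw sure for $\theta$, then the values $p_e(\theta)$ of its draws sum to at most $L$. Consequently, the task of every session satisfies*
$$\sum_eN_ep_e\le L,\tag{3}$$
*and no channel with $d_e\ge2u_e$ for that task is full.*

*(b) Fix a channel and one of the two marking steps. Over all sessions, the conditional probabilities that this step marks the channel while it is not full sum to at most $4L$. The conditioning includes the task and everything before the step.*

To count mistakes, fix $\theta$ and a run. Call the following stages and nodes *relevant* to $\theta$:

1. the at most two initial stages that $\theta$ can enter;
2. the root of a relevant nonterminal stage;
3. the default successor of a relevant nonterminal stage, if that stage has $\mu_*(\theta)\le x+4g$;
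4. the target of an exit of a relevant node of depth less than $L$, if the test is possible for $\theta$, the exit is on the side of $\mu_i(\theta)$, and no earlier test in the list is sure for $\theta$.

**Lemma 8.** *The expected number of nodes of a run that are relevant to $\theta$ is $\lesssim L^2$.*

*Proof of Lem. 5.* By convexity, the conditional expectations of $\exp(X_k/M)$ and $\exp(-X_k/M)$ are at most $\exp(2\bar X_k/M)$ and $\exp(-\bar X_k/2M)$ respectively. This gives two nonnegative supermartingales started at 1. By Ville's inequality, each ever exceeds $e^L$ with probability at most $e^{-L}$. ∎

*Proof of Lem. 6.* (a) Given $\varepsilon$, we have $\mathbb P(h\le t)=\min\{1,(t/\varepsilon)^L\}$. The two probabilities therefore differ by a factor of at most $\big(\frac{1+\eta}{1-\eta}\big)^L\le\kappa$.

(b) The draw is nonvoid and sure whenever $\sqrt{K\xi}\le\min\{d_e/2,\bar u_e\}$.

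(c) The thresholds $t$ of a test satisfy $c(t)\le2c_e+\varepsilon$. By (1), we may take $X=0$ for void draws and otherwise
$$X=CL^7\min\Big\{\frac{c(\mu_i)}{\varepsilon^2},\ \frac{c_e}{\varepsilon^2}+\frac1\varepsilon\Big\}.$$
By (2), $X\lesssim L^7b$. For a direct channel, $\mathbb EX\lesssim L^7(g^2/K)/g=L^7c_e/K$.

For an informative channel, $\mathbb E[\mathbf 1\{\varepsilon\le1\}/\varepsilon^2]=(1+2\log(1/u_e))/K\lesssim L/K$. Hence $\mathbb EX\lesssim L^8c(\mu_i)/K$, where $c(\mu_i)\le2c_e+d_e$. If $d_e\le2c_e$, then $c(\mu_i)\le4c_e$. Otherwise $d_e\ge\max\{2u_e,2/b\}$, and (b) gives $c(\mu_i)\le2d_e\le bd_e^2\le4Kbp_e$. ∎

*Proof of Lem. 7.* (a) Along the draws of a node, $\exp(\sum p_e)\,\mathbf 1\{\text{no sure draw so far}\}$ is a supermartingale, because $e^p(1-p)\le1$. Apply Ville's inequality and a union bound over nodes and models. A session is held only when the list contains no sure test, which gives (3). By Lem. 6(b), a full channel with $d_e\ge2u_e$ would have $N_ep_e>L$.

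(b) Each such marking causes a doubling, so at most $L$ of them occur. Apply Lem. 5. ∎

*Proof of Lem. 8.* The relevance of a node is decided before any of its draws is made. Given the past, each draw is possible with at most $\kappa$ times the probability that it is sure. At most one draw is the first sure one. So a relevant node has at most $\kappa$ relevant exits in conditional expectation.

Fix a relevant nonterminal stage and condition on the past up to the choice of its $x$. Let $Y_l$ be the expected number of its relevant nodes at depth $l$, and $D_l$ the expected number of their relevant direct exits. Then $Y_0=1$ and $Y_{l+1}+D_l\le\kappa Y_l$ for $l<L$. Hence
$$\sum_{l\le L}Y_l\lesssim L,\qquad\sum_{l<L}D_l\le\kappa^L=e^{3/L}.$$

Now count the relevant stages that immediately follow this stage.

- If $\mu_*\le x$, no direct test is possible, and only the default successor counts.
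- If $\mu_*>x+4g$, only direct exits count.
- Both kinds can count only if $x<\mu_*\le x+4g$. This has probability at most $4g/(G/6)=24/L$ over the choice of $x$.

Their expected number is thus at most $e^{3/L}+24/L\le e^{27/L}$. There are at most $L$ generations of stages, so each generation has at most $2e^{27}$ relevant stages in expectation. Each of these contributes $O(L)$ nodes in expectation. ∎

*Proof of Lem. 1.* We first show that, for each task, the probability of reaching an existing node cannot increase from one episode of a run to the next.

Tests are only appended. So, given entry to a stage, the probability of taking any existing exit inside it is constant over time. The probability of moving to the default successor is one minus the sum of these probabilities over direct exits, and it can only decrease. The law of the warm-up is fixed, and every non-initial stage has a unique predecessor. The claim follows by induction along stages.

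Let $M(v)$ be the probability, with $\theta\sim\rho$, of reaching $v$ in the first episode after its creation. Let $\nu_j(\theta)$ be the probability, given the past, that episode $j$ has task $\theta$ and holds a session at $v$. Its total mass satisfies $|\nu_j|\le M(v)$. Given such a session, the task has law $\nu_j/|\nu_j|$.

Fix an arm $i$. Call a calibration of $i$ in episode $j$ *low* if
$$\nu_j\{\theta:\mu_i(\theta)>\mu_i(\theta^j)\}>\tfrac34|\nu_j| .$$
Each calibration is low with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, fewer than half of the $L$ calibrations are low, except with probability $e^{-L/8}$.

At least half of the stored values are at most $r_i$. Since $t+u(t)$ is increasing, their tasks satisfy $\mu_i(\theta^j)\le r_i+u(r_i)$. One of these calibrations is not low, and for its episode $j$,
$$\nu_j\{\theta:\mu_i(\theta)>r_i+u(r_i)\}\le\tfrac34M(v).$$

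Every informative test at $v$ is appended after episode $j$. To take an upward informative exit on arm $i$, a task must reach $v$, pass the whole list of episode $j$, and have $\mu_i>r_i+u(r_i)$. By monotonicity, the target $v'$ has $M(v')\le\frac34M(v)$. Downward exits are symmetric.

So w.o.p. each node of depth $L$ is reached with probability at most $(3/4)^L$ in each episode. A union bound over nodes and episodes finishes the proof. ∎

*Proof of Lem. 2.* A draw has $h<\varepsilon/2$ with probability at most $2^{-L}$, so w.o.p. none does.

A task runs the list at most up to its first sure test. Over the draws up to that point, $\sum c_e/K\le W\le L^4b$, and $\sum p_e\le L+1$ by Lem. 7(a). Apply Lem. 5 to the variables $X$ of Lem. 6(c), for every node and model. The charge of the list is $O(L^{12}b)$. The same argument applies to probing, by (3) and $B_e\le N_e$.

A check is executed with probability $g^2/K$, and then has charge $\lesssim L/g\le Lb$ by (1). By Lem. 5, the audit and scouting have charge $\lesssim LW+L^2b$.

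A calibration has stopped once $\beta_s\le u(\mu_i)/2$, by the Lipschitz property of $u$. Its charge is $\lesssim Lc(\mu_i)/u(\mu_i)^2\lesssim Lb$. ∎

*Proof of Lem. 3.* Fix a node of a run with $b\ge V$, and work on the event of Lem. 7.

*Step 1: the number $A$ of alarms is $\lesssim KL^2$.* At most $KL$ alarms occur during calibration. Afterward the reference $r$ is fixed; let $w$ be given by Thm. 1. Write $w_e=w_i$ for both channels of arm $i$, so that $\sum_ew_ec_e\le54b$.

The task of an alarm has $\mu_*\ge x+3g$. Let $S=\{e:d_e\ge2u_e\}$ for this task. We claim that
$$\sum_{e\in S}w_eKp_e\ge1/72.\tag{4}$$

Under the second alternative of Thm. 1, this follows from Lem. 6(b) for the direct channels. Under the first, put $\delta_i=|\mu_i-r_i|$. The arms with $\delta_i<3u(r_i)$ contribute at most $9\cdot27/2500<1/8$ to $\sum_iw_i\delta_i^2$, so the other arms contribute at least $1/8$. Their informative channels have $d_e\ge\max\{2u_e,2\delta_i/3\}$, and hence $Kp_e\ge\delta_i^2/9$. This proves (4).

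The channels in $S$ are not full, and $B_ep_e\le L$ by (3). Probing therefore marks $e\in S$ with probability
$$P_e\ge1-\exp(-B_ep_e)\ge B_ep_e/(2L).$$
By (2) and (4), each alarm after calibration has $\sum_{e\in S}w_ec_eP_e\ge b/(144KL)$. By Lem. 7(b), the sum of these quantities over all such alarms is at most $54b\cdot4L$. Hence $A\lesssim KL^2$.

*Step 2: the growth of $W$.* Opening all channels adds at most $8b$. Doubling a channel that is not full adds $N_ec_e/K\le2500Lb$. We bound the conditional mean of the increase caused by each marking step.

For probing, Lem. 6(a) and (3) bound the mean increase per alarm by
$$\sum_e\frac{N_ec_e}K\,B_e\kappa p_e\le\frac{8bL}K .$$

For scouting, let $s_e$ be the success probability of one check, and let $z=\sum_eN_es_e$, summed over direct channels. If $s_e>0$ then $\mu_i\ge x+3g$, so $s_e\le g^2/K=p_e$. Thus $z\le L$ by (3). The mean increase from scouting is at most
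$$\sum_e\frac{N_ec_e}K\,B_es_e\le\frac{4bz}K .$$
The same session raises an alarm with probability at least $1-e^{-z}\ge z/(2L)$. So the mean increase is at most $8bL/K$ times the alarm probability. By Lem. 5, the alarm probabilities sum to at most $2A+2L$ w.o.p.

All the conditional means therefore sum to $\lesssim(bL/K)(A+L)\lesssim L^3b$. Applying Lem. 5 to the increases, one channel at a time, gives $W\lesssim L^3b$ at all times w.o.p. For large $C_0$ this is below $L^4b$. ∎

*Proof of Lem. 4.* Let $\mathcal E$ be the intersection of the events of Lems. 1 and 7. Fix a node and a model with $\mu_*>x+4g$, and let $e$ be the direct channel of one of its best arms.

Consider a session with this model, other than the node's first session. The channel $e$ is open and not full, and each check succeeds with probability $g^2/K$. Since $bg\le K$, scouting marks $e$ with probability at least $1-e^{-bg/K}\ge bg/(2K)$.

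By Lem. 7(b), the model makes at most $1+8LK/(bg)$ mistakes at this node. Using $G=Lg\le2K/b$, their contribution to $\sum_jnG^j$ is at most
$$nG\Big(1+\frac{8LK}{bg}\Big)\le\frac{10L^2Kn}b .$$

On $\mathcal E$, up to and including its first mistake, an episode visits only nodes relevant to its task. By Lem. 8, a run with budget $b$ thus contributes $\lesssim m\cdot L^2\cdot L^2Kn/b$ in expectation. Sum over $b=b_0,2b_0,4b_0,\dots$ ∎

## D Proofs of Sections 4.3 and 4.4

*Proof of Thm. 2.* In a warm-up round with threshold $t$, arm $i$ has gap at most $G+|\mu_i-t|$. By (1), the round uses $\lesssim KL/G^2$ pulls and has regret $\lesssim KL/G$. The widths decrease geometrically and exceed $\max\{K/b,Lg_{\min}\}$. So the warm-up has regret $\lesssim Lb$ and uses $\lesssim b/g_{\min}\le n/L^{15}$ pulls.

By Lems. 1 and 2, the walk visits at most $L^2$ nodes and has total charge $\lesssim L^{14}b$. Each pull has charge at least $g_{\min}$, so the walk uses $\lesssim n/L$ pulls. For large $C_0$ the total is less than $n$.

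Until the first mistake, every stage entered satisfies $\mu_*\le y+G$. A direct exit preserves this because $x+2G/3\ge y+G$. A default move without a mistake preserves it because $x+4g\le y+2G/3$. In such a stage a pull has regret at most $G+(x-\mu_i)_+\le L\,c(\mu_i)$. These pulls contribute $\lesssim L^{15}b$.

If there is no mistake, the final champion has gap at most $2Lg_{\min}$. One of three cases applies:

- If $g_{\min}=L^{15}b/n$, the champion's pulls cost at most $2L^{16}b$.
- If $g_{\min}=1/b$ and $b\ge\sqrt n$, they cost at most $2Ln/b\le2Lb$.
- If $g_{\min}=1/b$ and $b\ge3L/\Delta$, the gap is less than $\Delta$, hence zero.

If there is a mistake, note that $y$ never decreases along the walk. All later stages therefore satisfy $\mu_*-y\le G^j$. A later pull of the walk has regret at most $G^j+c(\mu_i)$, and a pull of the final champion has regret at most $G^j$. This adds at most $nG^j$ to the charges already bounded. ∎

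*Proof of Thm. 3.* The real process starts at most $nJ$ reward streams. We can couple it to the ideal process so that all these streams agree, except with probability $2n^2Je^{-L/2}$. If they agree and the event of Thm. 2 holds, no episode runs out of pulls, and the two processes coincide.

On the event of Lem. 3, the budget never exceeds $\max\{b_0,2V\}$. Choose $C_0$ so that these events and $\mathcal E$ all hold with probability at least $1-1/(nJ)$. The complement contributes at most 1 to the expected regret. Summing Thm. 2 over episodes and applying Lem. 4 gives the first bound. The second follows by substitution. ∎

## E Proofs of Section 5

*Proof of Thm. 4.* (a) The regret vectors of randomized policies form a bounded convex subset of $\mathbb R^\Theta$. By the minimax theorem, there is a $\rho$ under which every policy has average regret at least $V$. Each new task is independent of the past, so this bound applies to every episode.

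(b) Let $M=\lfloor m/2\rfloor$, $N=J/M$ and $K'=K-\lceil\log_2M\rceil-1\ge K/2$. Set
$$\epsilon=\tfrac14\sqrt{K'/(Nn)},\qquad\Delta=\min\{\tfrac14,N\epsilon\},\qquad q=\epsilon/\Delta\in[1/N,1].$$

*The instances.* A task has a uniform label $z\in\{1,\dots,M\}$ and an independent hidden coin that shows heads with probability $q$. The label is encoded by $\lceil\log_2M\rceil$ arms with means in $\{0,1/4\}$. One further arm has mean $1/2+\Delta$. The remaining $K'$ *candidate* arms have mean $1/2$.

The instance is specified by $h_1,\dots,h_M\in\{0,\dots,K'\}$. If $h_z\neq0$ and the coin shows heads, candidate $h_z$ instead has mean $1/2+2\Delta$. There are at most $2M\le m$ models, and all nonzero gaps are at least $\Delta$.

The oracle can read the label and then run *UCB* on at most two arms, so $V+\tau\lesssim L^2/\Delta$. Since $1/\Delta\lesssim1+\sqrt{mn/(KJ)}$, the second inequality of the theorem holds for all these instances.

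*The regret.* Draw the $h_z$ independently, equal to $0$ with probability $1/2$ and otherwise uniform. Fix $z$ and the other coordinates. Under $h_z=0$, let $t_{j,h}$ be the expected number of pulls of candidate $h$ in episode $j$, given that this episode has label $z$. Put $T_h=\frac1M\sum_jt_{j,h}$ and $T=\sum_hT_h$.

If $T\ge Nnq/10$, the regret on label $z$ under $h_z=0$ is at least $\Delta T\ge Nn\epsilon/10$.

Otherwise, condition on episode $j$ having label $z$ and heads. Compare the histories through episode $j$, including labels and coins, under $h_z=0$ and under $h_z=h$. Under $h_z=0$, the coins of label-$z$ episodes do not affect play. By the chain rule, the divergence is at most $2\Delta^2(qT_h+t_{j,h})$. Its average over uniform $(j,h)$ is at most
$$2\Delta^2\Big(\frac{qT}{K'}+\frac T{NK'}\Big)\le\frac{4\Delta^2qT}{K'}\le\frac1{40}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is below $0.12$.

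The average of $t_{j,h}/n$ is at most $0.1$. So under $h_z=h$, on average over $(j,h)$, fewer than half of the pulls of the conditioned episode go to its best arm. There are $Nq$ episodes with label $z$ and heads in expectation. The regret on label $z$, averaged over $h\ne0$, is therefore at least $Nqn\Delta/2=Nn\epsilon/2$.

In both cases, the prior average of the regret on label $z$ is at least $Nn\epsilon/20$. Summing over labels gives $\sqrt{MK'nJ}/80\ge\sqrt{mKnJ}/200$, and some instance attains this average. ∎

## F Related Work

**Known models.** The asymptotically optimal use of informative arms is described by the allocation programs of Agrawal et al. (1989) and Graves and Lai (1997); see also Combes et al. (2017). Finite-time algorithms appear in Maillard and Mannor (2014), Hong et al. (2020) and Tirinzoni et al. (2020). Thm. 1 is a finite-time relative of these programs. Its change of measure to a reference outside the class is in the spirit of Foster et al. (2023). The contribution here is to compete with such allocations when the class is unknown.

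**Unknown mixtures.** Kwon et al. (2022) learn a policy within an additive error of the Bayes-optimal one, using $\mathrm{poly}(K)+\mathrm{poly}(m,n)^{\min\{m,n\}}$ episodes in general and a planning oracle. Their benchmark is stronger than ours. Thm. 3 gives up a polylogarithmic factor against the minimax oracle, and in return has near-optimal learning cost and polynomial running time.

**Learning which arms to try.** Azizi et al. (2022) learn a small set of optimal arms and allow adversarial tasks. Their per-episode benchmark is the worst-case regret on that set, and their $\sqrt J$ bounds assume that the best arms can be identified within one episode. Mutti et al. (2025) use informative arms through decision trees, which makes their work the closest in spirit. They assume separated models and build the tree offline with access to each model.

**Techniques.** Several ingredients of *tCover* have earlier sources:

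- Doubling the weights of tests that handle an uncovered example comes from Winnow (Littlestone, 1988) and online set cover (Alon et al., 2009).
- Testing against a majority reference is standard in query learning (Hegedüs, 1995).
- Random thresholds are used to stabilize partitions by Bartal (1996) and to stabilize noisy decisions by Impagliazzo et al. (2022).
- The exchange between $b$ and $Kn/b$ within a single task is the Pareto frontier of Lattimore (2015).
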